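# Separating any superclass of the comb inequalities is as hard as learning parity with low noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separation of the comb inequalities for the symmetric travelling salesman problem is known to be $\mathcal{NP}$-hard. This leaves open two approaches that have worked in special cases: to separate a larger class of valid inequalities, and to ask only for inequalities that are tight at a given tour (*primal* separation). We show that both fail, even in combination, under a standard cryptographic assumption. If learning parity with noise is hard in dimension $k$ at noise rate about $1/(6\sqrt k)$, then no class of valid inequalities containing the combs has a polynomial-time primal or standard separation algorithm, and no polynomial-time lower bound on the tour length dominates the comb bound.

Without this assumption, we prove that primal separation of the combs themselves is strongly $\mathcal{NP}$-hard, and that no semidefinite relaxation of polynomial size implies all comb inequalities tight at a given tour. All of these results hold already for combs whose teeth have at most four vertices.

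**Key words:** Travelling salesman problem, comb inequalities, primal separation, $\{0,\frac12\}$-cuts, learning parity with noise.

## 1 Introduction

By the results of Grötschel et al. (1988), a relaxation defined by exponentially many inequalities can be solved efficiently if and only if those inequalities can be separated efficiently. For the symmetric travelling salesman problem (TSP), the subtour elimination constraints pass this test. The next class in importance consists of the *comb* inequalities (Chvátal 1973; Grötschel and Padberg 1979).

A comb has a *handle* $H$ and an odd number $p\ge3$ of disjoint *teeth* $T_1,\dots,T_p$. These are vertex sets, and each tooth meets both $H$ and its complement. Every tour satisfies

$$x(\delta(H))+\sum_{j=1}^p x(\delta(T_j))\ \ge\ 3p+1, \tag{1}$$

where $\delta(S)$ is the set of edges leaving $S$.

Two separation problems are associated with a class $\mathcal F$ of valid inequalities.

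> **Standard separation:** *Decide whether a given point $x^*$ violates a member of $\mathcal F$, and if so return one.*

> **Primal separation:** *Decide whether $x^*$ violates a member of $\mathcal F$ that is tight at a given tour $\bar x$, and if so return one.*

Letchford and Lodi (2003) showed that the primal problem is faster or simpler for several TSP classes. One of these is the class of *simple* combs, in which every tooth has a single vertex on one side of the handle. For that class a primal algorithm was found before any standard one. For the complete description of a 0-1 polytope the two problems are polynomially equivalent (Eisenbrand et al. 2003), but that theorem does not apply to a partial class such as the combs.

Exact standard separation is polynomial for combs with two-vertex teeth (Padberg and Rao 1982) and for combs with a fixed number of teeth (Carr 1997). Further progress came from separating *superclasses*. When a comb is violated, such an algorithm returns some violated valid inequality, which need not be a comb. This can be done in polynomial time in three cases:

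- the support graph of $x^*$ is planar (Letchford 2000);
- the comb is violated by the largest possible amount (Caprara et al. 2000);
- the comb is simple (Fleischer et al. 2006).

Finet and Drouin-Touchette (2026) recently proved that standard comb separation is $\mathcal{NP}$-hard. However, hardness does not pass from a class to its superclasses. For example, the clique inequalities of the stable set problem are hard to separate, yet a small semidefinite program implies all of them. Since a cutting plane algorithm can use any violated valid inequality, the following question remains.

> **The superclass question:** *Does some class of valid inequalities containing the combs have a polynomial-time standard or primal separation algorithm?*

We give a negative answer, conditional on the hardness of *learning parity with noise* (LPN) at a noise rate of order $1/\sqrt k$. This is the regime used in the cryptosystem of Alekhnovich (2003), and the assumption is stated precisely in Subsection 3.2. Call a comb *small* if every tooth satisfies $|T_j\cap H|=|T_j\setminus H|\le2$. Our results are as follows.

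- Under the LPN assumption, no randomized polynomial-time algorithm can tell a convex combination of tours from a point that violates a small comb tight at a given tour (Theorem 2). This excludes all superclasses at once. Under the same assumption, no efficiently computable lower bound dominates the comb bound.
- Primal separation of comb inequalities is strongly $\mathcal{NP}$-hard (Theorem 3).
- No semidefinite relaxation of polynomial size implies the small combs tight at a given tour (Theorem 4).

The distinguishing problem in the first result is not $\mathcal{NP}$-hard under Karp reductions unless $\mathcal{NP}=$ co-$\mathcal{NP}$. This is why we use a cryptographic assumption.

In Sect. 2 we show that the $\{0,\frac12\}$-cuts of an arbitrary set partitioning problem become small combs on a face of the TSP polytope. Sect. 3 derives the three results, and Sect. 4 concludes.

Several ingredients come from earlier work. Exclusive-or gadgets for tours go back to Papadimitriou (1978), and Billera and Sarangarajan (1996) realized all 0-1 polytopes as faces of asymmetric TSP polytopes. Our embedding additionally controls what happens to the combs. The link between $\{0,\frac12\}$-cuts and binary codes is due to Caprara and Fischetti (1996). We make inequalities tight with the dummy column of Letchford and Lodi (2003), and our planted instances adapt those of Alekhnovich (2003). The closest result in spirit that we know of is due to Del Pia (2026), who bases the hardness of 0-1 programming over polytopes of Chvátal rank one on lattice problems.

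## 2 Comb inequalities and set partitioning

### 2.1 Notation

Let $(V,E)$ be the complete graph on $n$ vertices, and let $E(S)$ be the set of edges inside $S$. Put

$$\sigma_S(x)=|S|-1-x(E(S)).$$

The *subtour polytope* $Q_n$ is defined by $x\ge0$, the degree equations $x(\delta(v))=2$, and $\sigma_S(x)\ge0$ for $\emptyset\ne S\subsetneq V$. Its integer points are the tours, whose convex hull we denote by $P_n$.

For a comb, let $g(x)$ be the left-hand side of (1) minus $3p$, so that (1) reads $g(x)\ge1$. Adding the degree equations over $S$ gives

$$x(\delta(S))=2\sigma_S(x)+2. \tag{2}$$

The edges between $T_j\cap H$ and $T_j\setminus H$ have total value $1+\sigma_{T_j\cap H}+\sigma_{T_j\setminus H}-\sigma_{T_j}$. Let $F$ consist of the edges of $\delta(H)$ that are not inside a tooth. Then

$$g(x)=x(F)+\sum_{j=1}^p\big(\sigma_{T_j\cap H}(x)+\sigma_{T_j\setminus H}(x)+\sigma_{T_j}(x)\big). \tag{3}$$

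Only integer multiples of the degree equations are used in (2) and (3). By (3), a point of $Q_n$ violates a comb inequality by at most 1.

Now let $A$ be a 0-1 matrix with rows $A_i$ and with no zero row or column. Put

$$L(A)=\{z\ge0: Az=\mathbf 1\}.$$

For a set $I$ of rows, let $J(I)$ be the set of columns having an odd number of ones in those rows. If $|I|$ is odd, then $z(J(I))$ is odd at every integer point of $L(A)$. We call $z(J(I))\ge1$ an *odd inequality*. These are the $\{0,\frac12\}$-cuts of the set partitioning system.

### 2.2 The embedding

**Theorem 1.** *Given $A$, one can construct in polynomial time:*

- *a complete graph whose order $n$ is linear in the number of ones of $A$, with a distinguished edge $e_j$ for each column $j$;*
- *an affine map $\varphi$ with $\varphi(z)_{e_j}=z_j$;*
- *an affine function $\psi$, non-negative on $Q_n$, whose edge coefficients are integers of absolute value at most 2.*

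*They have the following properties.*

*(i) $\varphi(L(A))=\{x\in Q_n:\psi(x)=0\}$, and the integer points of $L(A)$ correspond to the tours in this face.*

*(ii) For each set $I$ of rows with $|I|$ odd, there is a small comb such that*
$$0\le g(x)-\sum_{j\in J(I)}x_{e_j}\le\psi(x)\qquad\text{for all }x\in Q_n.$$

*(iii) If $z\in L(A)$ satisfies all odd inequalities, then $\varphi(z)$ satisfies all comb inequalities.*

We first give the construction. Form a *group* for each row and each column of $A$. Each group has two *terminals*, called its start and its end. Order the groups cyclically, and join the end of each group to the start of the next by a *ring edge*.

For each entry $a_{ij}=1$, create a first and a second *switch*. A switch consists of four new vertices $v,w,v',w'$, two *fixed edges* $vv'$ and $ww'$, and two *rungs* $vw$ and $v'w'$.

Each group has some *wires*, which are paths from its start to its end. Each wire $\omega$ has a value $z_\omega$.

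- The group of row $i$ has one wire of value $z_j$ for each entry $a_{ij}=1$. It visits the first and then the second switch of that entry, traversing each in the order $v,v',w',w$.
- The group of column $j$ has a wire of value $z_j$, which is the single edge $e_j$ joining its terminals.
- The group of column $j$ also has a *long wire* of value $1-z_j$. It takes the entries $a_{ij}=1$ of the column in turn. For each one, it traverses the first switch in the order $v',v,w,w'$, and then the second in the opposite order $w',w,v,v'$.

The edges by which a wire enters and leaves its switches are called *links*. Each link belongs to just one wire. Let $G$ be the set of ring edges and wire edges, and define

$$\varphi(z)=\chi(\text{ring edges})+\sum_\omega z_\omega\,\chi(\omega),\qquad \psi(x)=\sum_{e\notin G}x_e+\sum_{T\in\mathcal T}\sigma_T(x).$$

Here $\chi$ denotes an incidence vector, and $\mathcal T$ consists of the vertex sets of all ring edges, fixed edges and switches.

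For affine functions of $z$ with integer coefficients, write $f\approx f'$ if $f-f'$ is an integer combination of the functions $A_iz-1$. Call $f$ *positive* if $f\approx f'$ for some $f'$ whose coefficients and constant term are all non-negative. Sums of positive functions are positive, and positive functions are non-negative on $L(A)$.

**Lemma 1.** *Let $x=\varphi(z)$. Then $x(\delta(v))\approx2$ for every vertex $v$. Moreover, every $x_e$ is positive, and so is $\sigma_S(x)$ for every $\emptyset\ne S\subsetneq V$.*

*Proof.* If $a_{ij}=1$, then $1-z_j\approx\sum_{l\ne j}a_{il}z_l$. Thus all wire values, and hence all $x_e$, are positive.

A terminal is an endpoint of all wires of its group, and their values have sum $\approx1$. A switch vertex is interior to exactly two wires, with values $z_j$ and $1-z_j$. This gives the degree equations. It also gives $|S|\approx\sum_\omega z_\omega|V(\omega)\cap S|$.

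Let $\kappa_\omega$ be the number of components that $S$ induces on the path $\omega$, and let $\rho$ be the number of ring edges inside $S$. Counting vertices minus edges on each wire, we obtain

$$\sigma_S(x)\approx\sum_\omega\kappa_\omega z_\omega-\rho-1.$$

Suppose that $\tau$ groups have a terminal in $S$. All wires of these groups have $\kappa_\omega\ge1$. Put $\kappa'_\omega=\kappa_\omega-1$ for these wires and $\kappa'_\omega=\kappa_\omega$ for the others. Then

$$\sigma_S(x)\approx(\tau-\rho-1)+\sum_\omega\kappa'_\omega z_\omega .$$

If $S$ contains some but not all terminals, the $\rho$ ring edges form a forest on the $\tau$ groups. Hence $\tau-\rho\ge1$, and we are done.

Otherwise $\tau=\rho$, and the cut $\delta(S)$ separates some switch vertex from all the terminals. Both wires through that vertex have $\kappa'_\omega\ge1$. Their values add up to 1, which cancels the constant $-1$. □

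*Proof of Theorem 1.* (i) By Lemma 1, $\varphi(L(A))\subseteq Q_n$. In $\varphi(z)$, ring edges and fixed edges have value 1, and the two rungs of each switch have total value 1. So $\psi(\varphi(z))=0$.

Conversely, let $x\in Q_n$ with $\psi(x)=0$. Then $x$ vanishes outside $G$, ring edges and fixed edges have value 1, and the rungs of each switch have total value 1. By the degree equations, the links at $v$ and $w$ have value $x_{v'w'}$, and those at $v'$ and $w'$ have value $x_{vw}$. Thus $x$ is constant on the links of each wire, and the constants of two wires sharing a switch add up to 1. The degree equations at the terminals now show that $z_j:=x_{e_j}$ defines a point of $L(A)$ with $x=\varphi(z)$. Clearly $z$ is integral if and only if $x$ is.

(ii) Write $J=J(I)$. We label the vertices with 0 and 1. Every start receives label 0. An end receives label 1 exactly when its group is a row in $I$ or a column in $J$.

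The switch vertices are labelled by walking along the row wires and the long wires. Each wire labels the two vertices at which it enters and leaves a switch. The current label is preserved along links. It is also preserved across a switch, unless that switch is *selected*, in which case it is flipped.

For each entry $a_{ij}=1$ with $i\in I$, we select one switch. We take the first if the long wire arrives at this entry with label 0, and the second if it arrives with label 1. No other switch is selected.

A wire of row $i$ flips once if $i\in I$, and never otherwise. The long wire of column $j$ flips an odd number of times exactly when $j\in J$. So the labels agree with those of the end terminals. In a selected switch the row wire gives $v$ label 0 and $w$ label 1. By the selection rule, the long wire gives $v'$ label 0 and $w'$ label 1.

Let $H$ be the set of vertices with label 1. The edges of $G$ in $\delta(H)$ are:

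- a) the $|I|+|J|$ ring edges leaving the groups in $I$ and $J$;
- b) both rungs of each selected switch;
- c) both fixed edges of each unselected switch in which $v$ and $v'$ have different labels;
- d) the edges $e_j$ with $j\in J$.

As teeth, take the edges in a) and c), together with the selected switches. They are disjoint. Each has either one vertex on both sides of $H$, or two vertices on both sides.

The number of selected switches is $\sum_{i\in I}\sum_ja_{ij}$, which is positive and has the parity of $|J|$. The teeth in c) come in pairs. Hence the number of teeth is at least 2 and has the parity of $|I|$, and we have a small comb.

In (3), the set $F$ consists of the edges in d) and some edges outside $G$. The terms $\sigma_S$ for singletons vanish, and the remaining ones belong to distinct members of $\mathcal T$. So $g(x)-\sum_{j\in J}x_{e_j}$ is a sum of distinct terms of $\psi(x)$, all of which are non-negative on $Q_n$.

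(iii) Take any comb. By (3) and Lemma 1, $g(\varphi(z))\approx f'(z)$, where $f'$ has non-negative integer coefficients and constant term. By (2), we also have

$$f'\approx2\sigma_H+2\sum_j\sigma_{T_j}+2-p.$$

Since $p$ is odd, there is a set $I$ of rows such that, coefficient by coefficient,

$$f'(z)\equiv1+\sum_{i\in I}(A_iz-1)\pmod 2 .$$

If the constant term of $f'$ is at least 1, then $f'(z)\ge1$. Otherwise that term is 0. Then $|I|$ is odd, and $f'$ has an odd coefficient for every $j\in J(I)$. Hence $f'(z)\ge z(J(I))\ge1$. □

## 3 Primal separation for combs and their superclasses

### 3.1 Equations modulo 2

Let $M\in\mathbb F_2^{m\times N}$ and $s\in\mathbb F_2^m$. A *solution* is a vector $b$ with $Mb=s$. A *certificate* is a vector $c=\lambda M$ with $\lambda s=1$. We also regard these as real 0-1 vectors, and write $|c|$ for the number of ones of $c$.

The inner product of a solution and a certificate is odd. Conversely, if solutions exist, then by linear algebra any vector having odd inner product with all of them is a certificate.

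**Lemma 2.** *Given $(M,s)$ with $N\ge2$, one can construct in polynomial time a complete graph of order $n=O(mN)$, edges $f_1,\dots,f_N$, a function $\psi$ as in Theorem 1, and an affine map $\Phi:[0,1]^N\to Q_n$ with $\Phi(\beta)_{f_j}=\beta_j$ and $\psi(\Phi(\beta))=0$. They have the following properties.*

*(i) For every solution $b$ we have $\Phi(b)\in P_n$, and one can compute in polynomial time a tour $x^b$ with $x^b_{f_j}=b_j$ and $\psi(x^b)=0$.*

*(ii) For every certificate $c$ there is a small comb with $0\le g(x)-\sum_jc_jx_{f_j}\le\psi(x)$ on $Q_n$.*

*Proof.* We check each equation by passing a one-bit state around a cycle. Put $s_{iN}=s_i$, and $s_{ij}=0$ for $j<N$. For a state $q$ and a bit $t$, the next state is

$$\nu_{ij}(q,t)=q+M_{ij}t+s_{ij}\pmod 2.$$

Introduce variables $u_j,\bar u_j$, and for each pair $(i,j)$ a *block* of four variables $y_{ij}(q,t)$. With $j+1$ taken cyclically, impose

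$$u_j+\bar u_j=1,\qquad \sum_{q,t}y_{ij}(q,t)=1,\qquad y_{ij}(0,1)+y_{ij}(1,1)+\bar u_j=1, \tag{4}$$

$$\sum_{(q,t):\,\nu_{ij}(q,t)=1}y_{ij}(q,t)+y_{i,j+1}(0,0)+y_{i,j+1}(0,1)=1. \tag{5}$$

This is a set partitioning system $Az=\mathbf 1$ with $O(mN)$ ones. A 0-1 point chooses a pair $(q_{ij},u_j)$ in each block, subject to $q_{i,j+1}=\nu_{ij}(q_{ij},u_j)$. Such states exist exactly when $u$ is a solution. In that case each row $i$ has two state sequences, which are complementary.

Define $\zeta(\beta)\in L(A)$ by

$$u_j=\beta_j,\qquad \bar u_j=1-\beta_j,\qquad y_{ij}(q,1)=\beta_j/2,\qquad y_{ij}(q,0)=(1-\beta_j)/2.$$

For a solution $b$, the point $\zeta(b)$ is the average of the 0-1 points with $u=b$. Apply Theorem 1, put $\Phi=\varphi\circ\zeta$, and let $f_j$ be the distinguished edge of $u_j$. This proves (i).

For (ii), read (4) and (5) over $\mathbb F_2$, and write $q_{ij}=y_{ij}(1,0)+y_{ij}(1,1)$. Adding equations from (4) to (5) gives

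$$q_{ij}+M_{ij}u_j+q_{i,j+1}=s_{ij}.$$

Summing over $j$ gives $\sum_jM_{ij}u_j=s_i$. So, for a certificate $c$, the equation $\sum_jc_ju_j=1$ is the sum modulo 2 of a set $I$ of rows of $Az=\mathbf 1$. Then $|I|$ is odd and $J(I)=\{u_j:c_j=1\}$. Now use Theorem 1(ii). □

The cyclic arrangement is important. It makes every state uniformly distributed, so that $\Phi(\beta)$ can be computed without knowing how to write $\beta$ as a convex combination of solutions.

We will often append the right-hand side to the matrix as a *dummy column*. The certificates then have the form $(c,1)$, and $(0,\dots,0,1)$ is a solution. Its tour is the *dummy tour*. Every comb in Lemma 2(ii) is tight at this tour.

### 3.2 Learning parity with noise

Call a noise rate $\eta=\eta(k)$ *admissible* if $1/(2\eta)$ is an integer computable in time polynomial in $k$ and, for some constant $\alpha<1$ and all large $k$,

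$$k^{-\alpha}\le\eta\le\frac1{6\sqrt k}.$$

The main example is $\eta=1/(2\lceil3\sqrt k\rceil)$.

> **The LPN assumption at rate $\eta$:** *Let $C\in\mathbb F_2^{k\times4k}$, $a\in\mathbb F_2^k$ and $r\in\mathbb F_2^{4k}$ be independent and uniformly random. Let the entries of $e\in\mathbb F_2^{4k}$ independently equal 1 with probability $\eta$. Then every randomized polynomial-time algorithm has advantage $k^{-\omega(1)}$ in distinguishing $(C,aC+e)$ from $(C,r)$.*

Put $\varepsilon=2\eta$ and $\gamma=16\eta^2k\le4/9$. We say that a system $(M,s)$ has:

- *type 1* if some certificate $c$ satisfies $\varepsilon|c|\le\gamma$;
- *type 2* if some probability distribution on its solutions sets each coordinate to 1 with probability at most $\varepsilon$.

No system has both types, because every certificate meets every solution.

**Lemma 3.** *Suppose that the LPN assumption holds at an admissible rate. Then no randomized polynomial-time algorithm distinguishes type 1 from type 2 with error probability at most $1/3$, even when $M$ has size $(k+1)\times(3k+1)$.*

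*Proof.* Let $N=3k+1$. For each type we give a distribution that has this type with probability $1-o(1)$ and is computationally indistinguishable from the uniform distribution. The supposed algorithm would distinguish the two with advantage $1/3-o(1)$, a contradiction.

*Type 1.* Append the row $aC+e$ to $C$, keep the first $N+1$ columns, and complement the last entry of the last row. Call the result $(M\,|\,s)$. By assumption it is indistinguishable from a uniform matrix.

For $\lambda=(a,1)$ we have $\lambda M=(e_1,\dots,e_N)$ and $\lambda s=e_{N+1}+1$. With probability $1-o(1)$, we have $e_{N+1}=0$ and, by Chernoff's bound, $|\lambda M|\le2\eta N\le8\eta k$. The system then has type 1.

*Type 2.* Choose $K\in\mathbb F_2^{(k+1)\times(2k+1)}$ and $s$ uniformly. Choose independent noise vectors $e^1,\dots,e^k$ of length $2k+1$ and rate $\eta$. Put

$$M=(K\,|\,Ke^1+s\,|\,\cdots\,|\,Ke^k+s).$$

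The vector $e^l$ followed by the $l$th unit vector is a solution. Take the uniform distribution on these $k$ solutions. Each of the last $k$ coordinates has mean $1/k\le\varepsilon$. By Chernoff's bound, the other means are all at most $2\eta$, except with probability at most $(2k+1)\exp(-\eta k/3)=o(1)$.

It remains to compare this distribution with the uniform one. Given an LPN challenge, keep its first $2k+1$ columns, and call the result $(C',r')$. The matrix $C'$ has rank $k$ except with probability at most $2^{-k}$. Let the rows of $K$ be a uniformly random basis of its kernel. By symmetry, $K$ is uniform among matrices of full row rank, and so lies within statistical distance $2^{-k}$ of a uniform matrix.

If $r'=aC'+e$, then $Kr'=Ke$. If $r'$ is uniform, then $Kr'$ is uniform and independent of $K$. Hence $(K,Ke)$ is indistinguishable from uniform. Anyone who knows $K$ can generate further vectors $Ke^l$, so we may replace $Ke^1,\dots,Ke^k$ by uniform vectors one at a time. This loses only a factor $k$ in the advantage. □

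### 3.3 Arbitrary superclasses

We can now prove the main result.

**Theorem 2.** *Suppose that the LPN assumption holds at an admissible rate. Then no randomized polynomial-time algorithm solves either of the following problems with error probability at most $1/3$.*

*(a) Given a tour $\bar x$ and a point $x^*\in Q_n$, distinguish between these two cases:*

- *some small comb inequality tight at $\bar x$ is violated by $x^*$ by at least $1/2$;*
- *$x^*\in P_n$.*

*(b) Given a tour $\bar x$ and integer edge costs of absolute value at most $n$, distinguish between these two cases:*

- *some tour is cheaper than $\bar x$;*
- *$\bar x$ is optimal for the relaxation consisting of $Q_n$ and the small comb inequalities tight at $\bar x$.*

*If the assumption holds at an admissible rate $\Theta(k^{-1/2-\theta})$, where $0<\theta<1/2$, then the violation in (a) can be raised to $1-O(n^{-\theta})$.*

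*Proof.* Let $(M,s)$ be a system as in Lemma 3, with $N$ columns.

(a) Duplicate all columns and add a dummy column, obtaining $M'=(M\,|\,M\,|\,s)$. Apply Lemma 2 to $(M',s)$. Let $\bar x$ be the dummy tour, and put

$$\beta^*=(\varepsilon/2,\dots,\varepsilon/2,0),\qquad x^*=\Phi(\beta^*). \tag{6}$$

Suppose that $(M,s)$ has type 1, with certificate $c$. The certificate $(c,c,1)$ of $(M',s)$ gives a small comb with $g(\bar x)=1$ and $g(x^*)=\varepsilon|c|\le\gamma$. Its violation is at least $1-\gamma>1/2$.

Suppose instead that $(M,s)$ has type 2. Draw a solution $b$ from a distribution with means $\mu_j\le\varepsilon$, and then draw a vector $h$ as follows. If $b_j=1$, let $h_j$ be a uniform bit. If $b_j=0$, let $h_j=1$ with probability $(\varepsilon-\mu_j)/(2-2\mu_j)$.

With addition modulo 2, the vector $(b+h,h,0)$ is a solution of $(M',s)$. Both copies of coordinate $j$ have mean

$$\frac{\mu_j}2+\frac{\varepsilon-\mu_j}2=\frac\varepsilon2.$$

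So $\beta^*$ is a convex combination of solutions. Since $\Phi$ is affine, Lemma 2(i) gives $x^*\in P_n$.

An algorithm for (a) would therefore contradict Lemma 3. Since $n=O(k^2)$, the rate $\Theta(k^{-1/2-\theta})$ gives $\gamma=O(k^{-2\theta})=O(n^{-\theta})$. This proves the last assertion.

(b) If $Mb=s$ has no solution, the system cannot have type 2, and Gaussian elimination detects this. Otherwise, let the rows of $B$ be an affine basis of its solution set. The sums of odd numbers of rows of $B$ are exactly the solutions.

Apply Lemma 2 to the matrix $(B\,|\,\mathbf 1)$ with right-hand side $\mathbf 1$, and let $\bar x$ be the dummy tour. Use the objective function

$$W(x)=\sum_{j=1}^Nx_{f_j}+\frac{x_{f_{N+1}}+\psi(x)}{\varepsilon}.$$

Its constant term is irrelevant. Its edge coefficients are integers of absolute value at most $2/\varepsilon\le k\le n$. We have $W(\bar x)=1/\varepsilon$.

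If $(M,s)$ has type 1, with certificate $c$, then $Bc=\mathbf 1$. So $(c,0)$ is a solution of the new system, and its tour costs $|c|\le\gamma/\varepsilon<1/\varepsilon$.

If $(M,s)$ has type 2, note that $(b,1)$ is a certificate of the new system for every solution $b$ of $(M,s)$. By Lemma 2(ii), every point of the relaxation in (b) satisfies

$$\sum_{j=1}^Nb_jx_{f_j}+x_{f_{N+1}}+\psi(x)\ge1.$$

Averaging over $b$ and using $x\ge0$ gives $\varepsilon W(x)\ge1$. Thus $\bar x$ is optimal for the relaxation, and Lemma 3 applies again. □

By the *comb bound* we mean the minimum cost of a point of $Q_n$ that satisfies all comb inequalities.

**Corollary 1.** *Suppose that the LPN assumption holds at an admissible rate. Then no class of valid inequalities containing the small combs has a polynomial-time primal or standard separation algorithm. Moreover, no polynomial-time algorithm always returns a number between the comb bound and the optimal tour cost.*

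*Proof.* A separation algorithm would return an inequality in the first case of (a), and could not do so in the second. A number in the stated interval would be less than the cost of $\bar x$ in the first case of (b), and equal to it in the second. □

Theorem 2 lies close to two of the tractable cases listed in the introduction. The only non-simple teeth that it uses have two vertices on each side of the handle, and no smaller non-simple tooth exists. Also, a comb violated by exactly 1 leads to a cut in polynomial time, by Caprara et al. (2000). Under the lower-noise assumption, a violation of $1-O(n^{-\theta})$ does not suffice.

Both cases of (a) have short certificates: a comb in the first and, by Carathéodory's theorem, polynomially many tours in the second. A Karp reduction from an $\mathcal{NP}$-complete problem to (a) would therefore imply $\mathcal{NP}=$ co-$\mathcal{NP}$.

### 3.4 The comb inequalities themselves

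For the exact class, no cryptographic assumption is needed.

**Theorem 3.** *Given a tour $\bar x$ and a point $x^*\in Q_n$, it is strongly $\mathcal{NP}$-complete to decide whether $x^*$ violates a comb inequality tight at $\bar x$. The same holds for small combs.*

*Proof.* Membership in $\mathcal{NP}$ is clear. It is $\mathcal{NP}$-complete to decide whether a non-empty affine subspace $X\subseteq\mathbb F_2^N$ contains a vector with at most $\ell$ ones, where $1\le\ell\le N$ (Berlekamp et al. 1978).

Let the rows of $M$ be an affine basis of $X$, and let $s=\mathbf 1$. Then $X$ is the set of certificates of $(M,s)$. Put $\varepsilon=1/(\ell+1)$, and construct $M'$, $\bar x$ and $x^*$ as in (6). The entries of $x^*$ are multiples of $\varepsilon/4$.

If $c\in X$ and $|c|\le\ell$, then some small comb tight at $\bar x$ has $g(x^*)=\varepsilon|c|<1$.

Conversely, suppose that $x^*$ violates any comb inequality. By Theorem 1(iii), the point $z^*=\zeta(\beta^*)$ violates an odd inequality $z(J)\ge1$ of the system (4), (5).

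Each equation of this system contains an even number of variables from each block, and hence so does $J$. The part of $J$ in a block is therefore the support of an affine function of $(q,t)$ over $\mathbb F_2$. If this function depends on $q$, the block contributes $1/2$ to $z^*(J)$.

Now $z(J)$ is odd at every 0-1 point of the system, and such points exist because of the dummy column. Complementing all states of one row preserves feasibility. So each row has an even number of blocks whose function depends on $q$. Since $z^*(J)<1$, there are no such blocks.

It follows that there is a sum $D(\beta)$ of terms $\beta_j$ and $1-\beta_j$, possibly repeated, such that $D(\beta^*)<1$ and $D$ is odd at every solution of $(M',s)$.

Complementing both copies of a duplicated coordinate preserves solutions. Hence the two copies together occur in an even number of terms. If one of these terms had the form $1-\beta_j$, they would contribute at least $(1-\varepsilon/2)+\varepsilon/2=1$ to $D(\beta^*)$. A term $1-\beta_j$ for the dummy coordinate would also contribute 1. Thus all terms have the form $\beta_j$.

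The coefficient vector of $D$, reduced modulo 2, is then a certificate of $(M',s)$. It equals $(c,c,1)$ for some $c\in X$. Finally $\varepsilon|c|\le D(\beta^*)<1$, so that $|c|\le\ell$. □

### 3.5 Semidefinite relaxations

Avis and Tiwary (2017) showed that the comb relaxation has no linear extended formulation of polynomial size. Lemma 2 gives an unconditional result for semidefinite programs, even in the primal setting. A *semidefinite relaxation of size $d$* is a set that contains $P_n$ and is a linear image of an affine section of the cone of positive semidefinite $d\times d$ matrices.

**Theorem 4.** *Fix a tour $\bar x$ for each $n$. There is no family of semidefinite relaxations, of size polynomial in $n$, whose points satisfy all small comb inequalities tight at $\bar x$.*

*Proof.* We use three published results.

- If a relaxation of size $d$ satisfies a family of inequalities, then the matrix of their slacks at the tours has positive semidefinite (psd) rank at most $d+1$ (see Fawzi et al. 2015).
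- Let $f:\{0,1\}^h\to\mathbb R_+$ be fixed, and suppose that $f$ is not a sum of squares of polynomials of degree at most $t$. Consider the matrix with entries $f(b_S)$, indexed by the $h$-subsets $S$ of $\{1,\dots,r\}$ and the vectors $b\in\{0,1\}^r$. Its psd rank is $\Omega((r/\log r)^{t/2})$ (Lee et al. 2015).
- There is a constant $\Delta$ with the following property. For every $t$ there is a set of equations modulo 2, each in $\Delta$ variables and with sum $0=1$, that admits a pseudo-expectation of degree $2t$ (Grigoriev 2001). This is a linear functional that maps the constant 1 to 1, is non-negative on squares of polynomials of degree at most $t$, and vanishes on the indicator of the violation of each equation.

Fix $t$ and such a set of equations, in $h$ variables. Let $f$ be the number of violated equations minus 1. Then $f\ge0$, but the functional maps $f$ to $-1$. So the second result applies to $f$.

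Build a system with variables $b_1,\dots,b_r$, and a further variable $b_{U,a}$ for each $\Delta$-subset $U$ of $\{1,\dots,r\}$ and each $a\in\mathbb F_2$. Its equations are

$$b_{U,a}+\sum_{i\in U}b_i=a.$$

Thus $b_{U,a}$ records whether $\sum_{i\in U}b_i=a$ is violated. Add a dummy column and apply Lemma 2. Then $n=O(r^{2\Delta})$, and by symmetry we may take $\bar x$ to be the dummy tour.

Each $b\in\{0,1\}^r$ extends to a solution with dummy coordinate 0, and hence to a tour. Given $S$, place the fixed set of equations on the variables in $S$, and add up the corresponding rows of our system. The result is a certificate. Its comb is tight at $\bar x$ and has slack $f(b_S)$ at the tour of $b$.

So a relaxation satisfying these combs has size $\Omega((r/\log r)^{t/2})$. Since $t$ is arbitrary and $\Delta$ is fixed, the size is not polynomially bounded in $n$. □

## 4 Conclusion

Combs with teeth of at most four vertices can express the $\{0,\frac12\}$-cuts of every set partitioning problem. As a result, fixing a tour does not make comb separation tractable unless $\mathcal P=\mathcal{NP}$. Under the LPN assumption, enlarging the class does not help either. In particular, the known superclass algorithms cannot then be extended to all combs.

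Two questions remain. Theorem 2 rests on an average-case assumption, and it would be interesting to derive it from a well-studied worst-case one. Also, the points $x^*$ constructed here need not be vertices of the subtour polytope, so our proofs do not settle the complexity of separating such a vertex.
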